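# StarSwitch: Best-of-Both-Worlds Minimax Regret for Heavy-Tailed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of heavy-tailed contextual bandits, up to logarithmic factors, for every finite policy class and every moment order $\alpha>1$. The $\alpha$-th moment of the losses is bounded by $\sigma^\alpha$ on average, so each context may have its own unknown scale. With $K$ actions the regret is $\sigma(\sqrt{KT}+n^{1-1/\alpha}T^{1/\alpha})$. The effective number of arms $n$ is a truncated star number of the class in stochastic environments and a truncated eluder dimension in adversarial ones. One algorithm, `StarSwitch`, attains both rates without knowing the type of environment. With two actions and finite variance the regret can be $T^{2/3}$, and no finite number of moments restores $\sqrt T$. If the best policy has truncated non-negative losses, however, $n$ drops to $K$ for every class. We attain that rate with a parameter-free algorithm whose stochastic regret is polylogarithmic.

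## 1 Introduction

Heavy-Tailed Multi-Armed Bandits (HTMAB) model sequential decisions whose outcomes are occasionally enormous. If each of $K$ arms has $\alpha$-th moment at most $\sigma^\alpha$, with $\alpha\in(1,2]$, the minimax regret is about $\sigma K^{1-1/\alpha}T^{1/\alpha}$ (Bubeck et al., 2013). The `uniINF` algorithm of Chen et al. (2025) reaches this rate in adversarial environments and has logarithmic regret in stochastic ones, a Best-of-Both-Worlds (BoBW) guarantee. It needs neither $\sigma$ nor $\alpha$, provided the best arm has *truncated non-negative* losses.

This theory suggests three principles. Two moments suffice for $\sqrt T$ regret. The two worlds share one minimax rate. Truncated non-negativity matters only for adapting to unknown parameters.

In most applications the learner first sees a context, such as a user or a network state, and competes with a class of policies. Heavy tails then often arise because a few contexts have a much larger scale than the rest. A bound on each arm's moment controls only the average of these scales. Thus even a learner who knows $\sigma$ faces a parameter-free problem inside each context. We ask:

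***What is the optimal regret of heavy-tailed bandits with contexts, and can one algorithm attain it in both worlds?***

There are three difficulties: *i)* a rare reward can hide in an action used by a single policy; *ii)* exploring all actions uniformly is too expensive for simple classes; and *iii)* the log-barrier used by `uniINF` costs an amount linear in the number of policies.

**Our contribution.** We answer the question for every finite class and find that all three principles fail.

- We identify the minimax regret in each world and attain both rates with one algorithm (Theorem 3). No realizability is assumed.
- For two-action VC classes there are exactly two stochastic rates (Corollary 4). The rate is $T^{\max\{1/2,1/\alpha\}}$ if the star number is finite and $T^{\alpha/(2\alpha-1)}$ otherwise. The latter exceeds $\sqrt T$ polynomially for every finite $\alpha$.
- The worlds separate. For $T$ threshold policies and finite variance, the stochastic rate is $\sqrt T$ and the adversarial rate is $T^{2/3}$.
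- Truncated non-negativity changes the exponent. Under it, our parameter-free BoBW algorithm `ctxINF` attains the $K$-armed rate for every class (Theorem 5). Non-negative losses can therefore give $\sqrt T$ where non-negative rewards give $T^{2/3}$.

**Table 1.** The number $n$ in the minimax rate $\sigma(\sqrt{KT}+n^{1-1/\alpha}T^{1/\alpha})$. TNN denotes truncated non-negativity.

| Algorithm | Contexts? | Needs TNN? | $(\sigma,\alpha)$-free? | Stoc. | Adv. |
|---|---|---|---|---|---|
| `RobustUCB` (Bubeck et al., 2013) | no | no | no | $K$ | not covered |
| `uniINF` (Chen et al., 2025) | no | yes | yes | $K$ | $K$ |
| `StarSwitch` and lower bounds (ours) | yes | no | no | star, $K^{\rm sto}$ | eluder, $K^{\rm adv}$ |
| `ctxINF` (ours) | yes | yes | yes | $K$ | $K$ |

## 2 Related Work

**Heavy-Tailed and Parameter-Free Bandits.** Truncated non-negativity is due to Huang et al. (2022). Without contexts it can be dropped when the parameters are known (Cheng et al., 2024), but not when they are unknown (Genalti et al., 2024). Genalti and Metelli (2026) quantify the price of assumption-free adaptation. Do and Nguyen (2026) characterize the laws that permit adaptation. Other recent work treats linear bandits (Zhao et al., 2025) and full information (Shibukawa and Ito, 2026).

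**Contextual Bandits.** Ye et al. (2025) give eluder-type upper bounds for realizable problems with finite-variance noise. For bounded rewards, Wei et al. (2020) and Jia et al. (2024) show that second-order bounds behave differently once contexts are present. Our hard instances borrow their layout of a safe action and many private risky ones. The star number comes from Hanneke and Yang (2015), and the eluder dimension from Russo and Van Roy (2013). Foster et al. (2021) relate their policy versions to gap-dependent regret with bounded rewards. We know of no earlier class-by-class characterization under heavy tails.

**Algorithmic Ingredients.** We build on Exp4 (Auer et al., 2002), expert-dependent learning rates (Bubeck et al., 2017), policy elimination (Dudík et al., 2011), and the test-and-switch design of Bubeck and Slivkins (2012). `ctxINF` takes its skipping rule, balanced scale and stopping-time argument from `uniINF`. It combines them with Tsallis regularization and self-bounding (Zimmert and Seldin, 2021; Ito et al., 2024).

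## 3 Preliminaries: Heavy-Tailed Contextual Bandits

**Notations.** The class $\Pi$ consists of $N$ maps from contexts to $[K]$, with $2\le K\le T$. After relabeling and discarding unused actions, some context has all $K$ actions recommended. For $V\subseteq\Pi$ and $w\in\mathbb R_+^V$, write
$$V(c)=\{\pi(c):\pi\in V\},\qquad w(a\mid c)=\sum_{\pi:\pi(c)=a}w(\pi).$$
Let $\theta=1-1/\alpha$ and $\Lambda=3\log(2NT)>6$. The symbols $O,\Omega$ hide absolute constants, and a tilde also hides powers of $\Lambda$.

In round $t$, a context and a loss vector $(c_t,\ell_t)$ are drawn from a law $\nu_t$, independently across rounds. The learner sees $c_t$, plays $a_t$, and observes $\ell_{t,a_t}$. Rewards are negated losses. The regret is
$$\mathcal R_T=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(\ell_{t,a_t}-\ell_{t,\pi(c_t)}\big).$$
Define the local scale by $\sigma_t(c)^\alpha=\max_a\mathbb E[|\ell_{t,a}|^\alpha\mid c_t=c]$. Throughout we assume
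$$\sum_{t=1}^T\mathbb E[\sigma_t(c_t)^\alpha]\le\sigma^\alpha T.\tag{1}$$
An *adversarial* environment is any such sequence $(\nu_t)$. A *stochastic* one has all $\nu_t$ equal. In the stochastic case, (1) is equivalent to bounding each arm's unconditional moment, up to a factor $K$ in $\sigma^\alpha$. HTMAB is the case of one context and $\sigma_t\le\sigma$.

Only Theorem 5 uses the next assumption.

**Assumption 1 (Truncated Non-Negative Loss).** Some optimal policy $\pi^*$ satisfies $\mathbb E[\ell_{t,\pi^*(c)}\mathbf 1\{|\ell_{t,\pi^*(c)}|>M\}\mid c_t=c]\ge0$ for all $t$, $c$ and $M\ge0$.

**Definition 2 (Star and Eluder Profiles).** A *block* $(c,F)$ is a context with a non-empty set of actions. A policy *hits* it if $\pi(c)\in F$. Blocks $(c^1,F_1),\dots,(c^k,F_k)$ form an *eluder sequence* if every $a\in F_i$ has a witness $\pi\in\Pi$ that satisfies $\pi(c^i)=a$ and hits no earlier block. They form a *star* if the witnesses can be chosen to hit no other block. Let $\mathfrak e(m)$ and $\mathfrak s(m)$ be the largest size $\sum_i|F_i|$ of an eluder sequence and of a star with at most $m$ blocks.

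For two actions, $\mathfrak s(\infty)$ and $\mathfrak e(\infty)$ are the usual star number and combinatorial eluder dimension, up to an additive one. Each profile $d\in\{\mathfrak s,\mathfrak e\}$ is non-decreasing, with $d(1)=K$. Deleting a block shows that $d(m+1)\le d(m)+K\le2d(m)$. Put
$$m_d=\max\{m:\ d(m)\,m^{1/\theta}\le T\},\qquad K^{\rm sto}=\mathfrak s(m_{\mathfrak s}),\qquad K^{\rm adv}=\mathfrak e(m_{\mathfrak e}),$$
$$\rho(n)=\sigma\big(\sqrt{KT}+n^{\theta}T^{1-\theta}\big).$$
We have $K^{\rm sto}\le2K^{\rm adv}$. If $m_{\mathfrak s}\le m_{\mathfrak e}$, this follows from $\mathfrak s\le\mathfrak e$. Otherwise $K^{\rm sto}\le T(m_{\mathfrak e}+1)^{-1/\theta}<\mathfrak e(m_{\mathfrak e}+1)\le 2K^{\rm adv}$.

## 4 The BoBW Algorithms `StarSwitch` and `ctxINF`

### 4.1 Class-Dependent Skipping

Given a profile $d$, set
$$m=m_d+1,\qquad n=d(m),\qquad M=\sigma(T/n)^{1/\alpha},\qquad v=\begin{cases}\sigma^\alpha M^{2-\alpha}&\alpha<2,\\ \sigma^2&\alpha\ge2.\end{cases}$$
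Then $m\le T$, $K\le n\le2d(m_d)$ and $nm^{1/\theta}>T$. Hence
$$\frac{\sigma T}{m}\le nM=\sigma^\alpha TM^{1-\alpha},\qquad \max\{nM,\sqrt{KvT}\}\le2\rho(d(m_d)).\tag{2}$$
The skipped loss is $\tilde\ell_{t,a}=\ell_{t,a}\mathbf 1\{|\ell_{t,a}|\le M\}$. By (1) and Jensen's inequality,
$$\sum_t\mathbb E\max_a\mathbb E[\tilde\ell_{t,a}^2\mid c_t]\le vT,\qquad\sum_t\mathbb E\max_a\mathbb E[|\tilde\ell_{t,a}|\mid c_t]\le\sigma T.\tag{3}$$

### 4.2 A Ladder of Temperatures

Exponential weights become unstable when an unlikely action yields a large reward. One remedy is to explore that action more. Another is to lower the learning rate of the policies recommending it. Algorithm 1 explores when few actions are at risk and lowers learning rates when many are.

**Algorithm 1: `LadderExp4`.** Use the parameters of $d=\mathfrak e$. Let
$$S_j=(1+1/\Lambda)^j\big(8\Lambda nM+\sqrt{KvT/\Lambda}\big),$$
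and let $J$ be the least index with $S_J\ge mS_0$. Every policy starts with level $j(\pi)=0$ and estimate $\hat L(\pi)=0$. In round $t$:

1. Set $w(\pi)=\exp((Z-\hat L(\pi))/S_{j(\pi)})$, where $Z$ makes $\sum_\pi w(\pi)=1$. Let $q=w(\cdot\mid c_t)$.
2. For $a\in\Pi(c_t)$, let $j(a)=\min\{j(\pi):\pi(c_t)=a\}$. Call $a$ *thin* if $q(a)<2M/S_{j(a)}$.
3. If for some $j<J$ the set $F=\{a\text{ thin}:j(a)=j\}$ has $|F|>n/m$, promote every level-$j$ policy hitting $(c_t,F)$ to level $j+1$, and return to step 1.
4. Set $x(a)=M/S_{j(a)}$ for thin $a$, and $x(a)=0$ otherwise. Play $a_t\sim p=(1-\|x\|_1)q+x$.
5. Add $\hat\ell_t(\pi)=\tilde\ell_{t,a_t}\mathbf 1\{\pi(c_t)=a_t\}/p(a_t)$ to $\hat L(\pi)$.

### 4.3 Star Covers and a Regret Certificate

In a stochastic environment, following a near-optimal policy is cheap. The next lemma covers all actions of a set of policies while rarely departing from those policies. It is proved in Appendix A.

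**Lemma A (Star Cover).** For every non-empty $V\subseteq\Pi$ there are $y\in\mathbb R_+^V$ and vectors $x_c\in\mathbb R_+^K$ such that, for every context $c$,
$$\|y\|_1+m\|x_c\|_1\le\tfrac12,\qquad y(a\mid c)+x_c(a)\ge\frac1{10\,\mathfrak s(m)}\quad\text{for all }a\in V(c).$$

Algorithm 2 eliminates policies but keeps revisiting its earlier active sets. This lets it bound its own regret from the data in any environment.

**Algorithm 2: `StarSwitch`.** Use the parameters of $d=\mathfrak s$. Let $V_0=\Pi$ and
$$\eta_j=\min\Big\{\frac1{20nM},\sqrt{\frac{\Lambda}{Kv2^j}}\Big\},\qquad\epsilon_j=\frac{12\Lambda}{2^j\eta_j},\qquad B=12\big(20\Lambda nM+\sqrt{\Lambda KvT}\big).$$
Epoch $k\ge0$ consists of rounds $2^k\le t<2^{k+1}$. Sums of the variables $X$ below run over the current epoch only. In round $t$ of epoch $k$:

1. Draw $j_t\in\{0,\dots,k\}$ with probabilities $\lambda_j=2^j/(2^{k+1}-1)$.
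2. For $j=j_t$, let $(y,x)$ be the cover of $V_j$, and let $w_t^j(\pi)\propto\exp(\sum_{s<t}X_s^j(\pi)^2)$ on $V_j$. Play $a_t$ from
$$p(a)=y(a\mid c_t)+x_{c_t}(a)+(1-\|y\|_1-\|x_{c_t}\|_1)\,w_t^j(a\mid c_t).$$
3. For all $j\le k$ and $\pi\in V_j$, set
$$X_t^j(\pi)=\frac{\eta_j\tilde\ell_{t,a_t}\mathbf 1\{j_t=j,\ \pi(c_t)=a_t\}}{p(a_t)},\qquad\hat L^{k,j}(\pi)=\frac{\sum_{s\le t}X_s^j(\pi)}{\lambda_j\eta_j}.$$
4. Let $\mathrm{LCB}_t(\pi)=\sum_{k'\le k}\big(\hat L^{k',j}(\pi)-2^{k'}\epsilon_j\big)$. In each summand, $j\le k'$ is the largest index with $\pi\in V_j$.
5. Raise an *alarm* if $\sum_{s\le t}X_s^j(\pi)^2>5\Lambda$ for some $j,\pi$, or if
$$\sum_{s=1}^t\tilde\ell_{s,a_s}-\min_{\pi\in\Pi}\mathrm{LCB}_t(\pi)>19\Lambda^2B+\sigma T/m.$$
After an alarm, run Algorithm 1 for all remaining rounds.
6. At the end of the epoch, set $V_{k+1}=\{\pi\in V_k:\hat L^{k,k}(\pi)\le\min_{V_k}\hat L^{k,k}+6\cdot2^k\epsilon_k\}$.

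### 4.4 Leader-Aware Skipping

Under Assumption 1, skipping can only flatter the best policy in expectation. We may then shrink the threshold on unlikely actions and dispense with exploration. Let $\kappa=2+\log N$, $r=1/\kappa$ and $\Gamma=\kappa(1+\log T)$. On the simplex over $\Pi$, define
$$H(w)=\kappa\Big(\sum_\pi w(\pi)^{1-r}-1\Big),\qquad u(w)=\max\{1-\|w\|_\infty,\,1/T\}.$$

**Algorithm 3: `ctxINF`.** Start with $s_1=S_0=0$. In round $t$:

1. For $S>0$, let $w^S$ minimize $\langle\sum_{i<t}\hat\ell_i,w\rangle-SH(w)$. Let $S_t$ be the least $S\ge S_{t-1}$ with $S\,u(w^S)^{1-r}\ge s_t$, and set $w_t=w^{S_t}$. While $s_t=0$, use $S_t=0$ and uniform $w_t$.
2. Play $a_t\sim q_t=w_t(\cdot\mid c_t)$ and observe $\ell=\ell_{t,a_t}$. Set $u_t=u(w_t)$ and $C_t(a)=s_tq_t(a)/(6u_t)$.
3. Set $\hat\ell_t(\pi)=\ell\,\mathbf 1\{|\ell|\le C_t(a_t),\ \pi(c_t)=a_t\}/q_t(a_t)$.
4. Call an action *dominant* if a policy of weight above $1/2$ recommends it. Let $b_t(a)=u_t$ for a dominant action and $b_t(a)=1$ otherwise. Update
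$$s_{t+1}=s_t+z_t/\Gamma,\qquad z_t=b_t(a_t)\min\{\ell^2/C_t(a_t),|\ell|\}.$$
The minimum is read as $|\ell|$ when $C_t(a_t)=0$.

## 5 Main Results

**Theorem 3 (Main Guarantee).** Let $\Pi$ be any finite class, $\alpha>1$ and $\sigma>0$.

*(i)* `StarSwitch` has $\mathcal R_T=O(\Lambda^3\rho(K^{\rm sto}))$ in every stochastic environment and $\mathcal R_T=O(\Lambda^3\rho(K^{\rm adv}))$ in every adversarial environment.

*(ii)* Every algorithm has $\mathcal R_T=\Omega(\rho(K^{\rm sto}))$ in some stochastic environment and $\mathcal R_T=\Omega(\rho(K^{\rm adv}))$ in some adversarial environment.

The lower bounds hold even when rewards are non-negative, conditional means lie in $[0,\sigma]$, and one policy is optimal in every round and context.

**Corollary 4 (Two Actions).** For $K=2$ the minimax regret is
$$\tilde\Theta\Big(\sigma\sqrt T+\sigma\min\big\{d(\infty)^{1-1/\alpha}T^{1/\alpha},\ T^{\alpha/(2\alpha-1)}\big\}\Big),$$
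with $d=\mathfrak s$ in the stochastic world and $d=\mathfrak e$ in the adversarial world.

Now fix a possibly infinite two-action class with finite VC dimension and at least two policies, under the usual measurability conditions. Up to powers of $\log T$, its stochastic minimax regret is of order $\sigma T^{\max\{1/2,1/\alpha\}}$ if its star number is finite, and $\sigma T^{\alpha/(2\alpha-1)}$ otherwise.

Intervals on the line have infinite star number, so they cost $T^{2/3}$ under finite variance. For the separation of worlds, take the thresholds $\pi_k(c)=\mathbf 1\{c\le k\}$ with $c,k\in[T]$. For each action, the sets of policies recommending it at the various contexts are nested, so $\mathfrak s(\infty)=2$. The blocks $(T,\{1\}),\dots,(1,\{1\})$ form an eluder sequence of size $T$.

**Theorem 5 (Parameter-Free BoBW Guarantee).** Suppose Assumption 1 holds, and let $D=\Gamma(K+\log(\Gamma T))=\tilde O(K)$. For every $\alpha\in(1,2]$ and $\sigma$ satisfying (1), `ctxINF` has
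$$\mathcal R_T=O\big(\sigma D^{1-1/\alpha}T^{1/\alpha}\big).$$
If the environment is stochastic and every $\pi\ne\pi^*$ has gap at least $\Delta>0$, then for an absolute constant $C$,
$$\mathcal R_T=O\big(D\,(C\sigma^\alpha/\Delta)^{1/(\alpha-1)}\big).$$
Moreover, for every $\alpha>1$, the minimax regret under Assumption 1 is $\tilde\Theta(\rho(K))$ in both worlds.

Without Assumption 1, Theorem 3(i) cannot be upgraded to polylogarithmic stochastic regret.

**Proposition 6.** Take one context, two arms and $\sigma=1$. Suppose an algorithm has regret $R_0$ when the arms pay deterministic rewards $1/4$ and $0$. Then its regret in some adversarial environment is at least $\frac18\lfloor T(1+4R_0)^{1-\alpha}\rfloor-R_0$.

This uses the averaging over time in (1), so it is consistent with Cheng et al. (2024). We prove Theorem 3(i) next. The remaining proofs are in the appendices.

### 5.1 Regret Decomposition

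Fix a comparator $\pi^*$. Let $\tau$ be the round of the alarm, or $T$ if there is none. Split the regret into rounds $t\le\tau$ and rounds $t>\tau$.

In either phase, replacing $\ell$ by that phase's $\tilde\ell$ changes the expected regret by at most $2\sigma^\alpha TM^{1-\alpha}=2nM$. By (2), this is of the order claimed for that phase. It remains to bound the two regrets on skipped losses.

### 5.2 Analyzing the Ladder

**Lemma 7 (Promotions Form Eluder Sequences).** For each $j<J$, the sets $F$ used in promotions from level $j$ have total size at most $n=\mathfrak e(m)$.

*Proof.* List the blocks of these promotions in chronological order. After a promotion on $(c,F)$, every policy hitting $(c,F)$ has level above $j$. Each action of a later block is recommended by a policy whose level is then exactly $j$. That policy hits no earlier block, so the list is an eluder sequence.

Each block has size above $n/m$, so the list cannot contain $m$ blocks. Its size is therefore at most $\mathfrak e(m)$. ∎

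**Lemma 8.** Run on at most $T$ rounds satisfying (3), Algorithm 1 has skipped regret $O(\sqrt{\Lambda KvT}+\Lambda^2nM+\sigma T/m)$.

*Proof.* The loop terminates because levels only increase. When it does,
$$\|x\|_1\le\frac nm\sum_{j<J}\frac M{S_j}+\frac{KM}{S_J}\le\frac{(\Lambda+2)nM}{mS_0}\le\frac1{2m}.$$
Thus $p\ge q/2$, and $p(a)\ge M/S_{j(a)}$ for all $a\in\Pi(c_t)$. In particular $|\hat\ell_t(\pi)|\le S_{j(\pi)}$.

Consider the potential
$$\Phi=\max_{Z\in\mathbb R}\Big\{Z-\sum_\pi S_{j(\pi)}\exp\big((Z-\hat L(\pi))/S_{j(\pi)}\big)\Big\}.$$
Its maximizer is the normalizer in step 1. Initially $\Phi=-S_0(1+\log N)$. At all times $\Phi\le Z\le\hat L(\pi^*)$, since $w(\pi^*)\le1$. We bound each change of $\Phi$ from below by keeping the old $Z$.

*Loss updates.* Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, step 5 changes $\Phi$ by at least
$$\langle w,\hat\ell_t\rangle-\frac1{S_0}\sum_\pi w(\pi)\hat\ell_t(\pi)^2.$$

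*Promotions.* The term of a promoted policy with weight $w$ becomes
$$S_{j+1}w^{\Lambda/(\Lambda+1)}\le2eS_j(w+e^{-\Lambda}).$$
The promoted policies have total weight at most $2M|F|/S_j$. Each policy leaves each level at most once. By Lemma 7, all promotions together lower $\Phi$ by at most
$$4eMnJ+2eNe^{-\Lambda}\sum_{j<J}S_j\le4eMnJ+S_0.$$
Here we used $\sum_{j<J}S_j\le2\Lambda mS_0$, $Nm\le e^{\Lambda/3}/2$ and $\Lambda>6$.

Now take expectations. The estimates are unbiased. By $p\ge q/2$ and (3), we have $\mathbb E\sum_{t,\pi}w(\pi)\hat\ell_t(\pi)^2\le2KvT$. Playing $p$ instead of $q$ costs at most $\sigma T/m$, because $\|p-q\|_1\le1/m$. The regret is thus at most
$$S_0(2+\log N)+\frac{2KvT}{S_0}+4eMnJ+\frac{\sigma T}m.$$
Finally, $J\le\lceil2\Lambda\log m\rceil\le\Lambda^2$. ∎

### 5.3 Analyzing the Certified Phase

**Lemma 9.** In every environment, the skipped regret of rounds $t\le\tau$ is $O(\Lambda^2B+\sigma T/m)$. In a stochastic environment, an alarm has probability at most $1/T$.

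*Proof.* We define all events on the run with alarms disabled, which agrees with the true run through round $\tau$. Write $\mu_t(\pi)=\mathbb E\tilde\ell_{t,\pi(c_t)}$. There are at most $\min\{\Lambda,T\}$ epochs, and $2^j\epsilon_j\le B$ whenever $2^j\le T$.

By Lemma A, $|X_t^j(\pi)|\le1/2$. Its conditional mean is $\lambda_j\eta_j\mu_t(\pi)$. Within an epoch, the products $\prod_s(1\pm X_s^j(\pi))e^{\mp\lambda_j\eta_j\mu_s(\pi)}$ are therefore non-negative supermartingales. Apply Ville's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. On an event $\mathcal E$ of probability at least $1-2NT^2e^{-\Lambda}$, every initial segment of every epoch satisfies
$$\Big|\sum_s\big(X_s^j(\pi)-\lambda_j\eta_j\mu_s(\pi)\big)\Big|\le\sum_sX_s^j(\pi)^2+\Lambda$$
for all $j$ and $\pi\in V_j$. As long as the sum of squares is at most $5\Lambda$, this gives
$$\Big|\hat L^{k,j}(\pi)-\sum_s\mu_s(\pi)\Big|\le\frac{6\Lambda}{\lambda_j\eta_j}\le2^k\epsilon_j.\tag{4}$$

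**Adversarial Cases.** No alarm occurs before $\tau$. On $\mathcal E$, (4) therefore gives $\mathrm{LCB}_{\tau-1}(\pi^*)\le\sum_{t<\tau}\mu_t(\pi^*)$, and so
$$\sum_{t\le\tau}\big(\tilde\ell_{t,a_t}-\mu_t(\pi^*)\big)\le19\Lambda^2B+\sigma T/m+2M.$$
Off $\mathcal E$ the left side is at most $2MT$, and $\Pr(\mathcal E^c)\le1/T$. The event $\{t\le\tau\}$ is determined before round $t$. Hence the expectation of the left side is the skipped regret, which proves the first claim.

**Stochastic Cases.** Fix $k$ and $j$, and let $G_t=\sum_{\pi\in V_j}\exp(\sum_{s\le t}X_s^j(\pi)^2)$. Then
$$G_t/G_{t-1}\le1+2\sum_\pi w_t^j(\pi)X_t^j(\pi)^2.$$
When $j_t=j$ we have $p\ge w_t^j(\cdot\mid c_t)/2$. So the right side has conditional mean at most $1+4\lambda_j\eta_j^2Kv$. Since $2^k\lambda_j\le2^j$, the final value of $G$ has mean at most $Ne^{4\Lambda}$. By Markov's inequality, all sums of squares are at most $5\Lambda$, except with probability $NT^2e^{-\Lambda}$.

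On this event and $\mathcal E$, (4) holds throughout. Measure gaps from $\mu^*=\min_\pi\mu_1(\pi)$. Then a minimizer is never eliminated, and members of $V_{j+1}$ have gap at most $8\epsilon_j$. A policy eliminated after epoch $j$ has gap above $4\epsilon_j$.

We next bound $\mathrm{LCB}_t(\pi)$ from below. Each epoch in which $\pi$ is active underestimates its expected loss by at most $2B$. If $\pi$ is eliminated after epoch $j$, all later epochs together underestimate it by at most $4t\epsilon_j$. Its gap pays for this amount. Therefore
$$\min_\pi\mathrm{LCB}_t(\pi)\ge t\mu^*-2\Lambda B.\tag{5}$$

We now bound the learner's loss. Given $j_t=j$, the action law is within $\ell_1$ distance $1/m$ of the law induced by $y+(1-\|y\|_1)w_t^j$. This is a mixture of policies in $V_j$ that does not depend on $c_t$. The conditional mean loss is thus at most $\mu^*+g_j+\sigma/m$, where $g_j$ is the largest gap in $V_j$.

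We have $2^k\lambda_jg_j\le2^jg_j\le16B$, using $g_0\le2M$ when $j=0$. So the conditional means through round $t$ sum to at most $t\mu^*+16\Lambda^2B+\sigma T/m$.

The played losses are bounded by $M$ and have conditional second moment at most $v$. Apply the exponential supermartingale with parameter $\min\{1/M,\sqrt{\Lambda/(vT)}\}$. Except with probability $e^{-\Lambda}$, their partial sums exceed the sums of conditional means by at most $2\sqrt{\Lambda vT}+\Lambda M\le B$.

Together with (5), this rules out an alarm. The total failure probability is at most $4NT^2e^{-\Lambda}\le1/T$. ∎

*Proof of Theorem 3(i).* By Lemma 9 and (2), the first phase costs $O(\Lambda^3\rho(K^{\rm sto}))$ in every environment. Conditionally on the history through $\tau$, the later rounds keep their laws. By Lemma 8 they cost $O(\Lambda^2\rho(K^{\rm adv}))$. Since $K^{\rm sto}\le2K^{\rm adv}$, the adversarial bound follows.

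In a stochastic environment, the second phase occurs with probability at most $1/T$. Its conditional regret is at most $2\sigma T$, so it contributes at most $2\sigma$. ∎

## 6 Conclusion

With contexts, the cost of heavy tails depends on how many places a rare reward can hide. The star profile counts these places in the stochastic world, and the eluder profile counts them in the adversarial world. Truncated non-negativity reduces the count to $K$.

Our bounds leave polylogarithmic gaps and assume an oblivious adversary. The algorithms enumerate $\Pi$, and the star cover comes from a finite game that may be exponentially large. Efficient versions remain open.

# Supplementary Materials

## A Star Covers: Proof of Lemma A

For $U\subseteq V$, let $D_U(c)=V(c)\setminus U(c)$. Fix a distribution over contexts, and choose $U$ to minimize $|U|+m\,\mathbb E|D_U(c)|$. Comparing $U$ with the sets obtained by removing or adding one policy gives two facts:

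- Each $\pi\in U$ is the only member of $U$ recommending $\pi(c)$ with probability at least $1/m$.
- Each $\pi\in V$ has $\pi(c)\in D_U(c)$ with probability at most $1/m$.

Draw $c^1,\dots,c^m$ independently. We build two stars, discarding empty blocks.

For each $\pi\in U$, take the first $i$, if any, at which no other member of $U$ recommends $\pi(c^i)$. Put that action in $F_i$. The resulting blocks form a star with expected size at least $(1-1/e)|U|$.

Next, fix for each $c$ and $a\in D_U(c)$ an owner in $V$ that recommends $a$ at $c$. Let $F_i'$ contain those $a\in D_U(c^i)$ whose owner avoids $D_U(c^{i'})$ at every index $i'\ne i$. These blocks also form a star. Its expected size is at least
$$m(1-1/m)^{m-1}\,\mathbb E|D_U(c)|\ge m\,\mathbb E|D_U(c)|/e.$$

Both stars have size at most $\mathfrak s(m)$. Hence $|U|+m\,\mathbb E|D_U(c)|\le5\mathfrak s(m)$.

Only finitely many patterns $(\pi(c))_{\pi\in V}$ occur, so the minimax theorem applies. It gives a random $U$ with $\mathbb E|U|+m\,\mathbb E|D_U(c)|\le5\mathfrak s(m)$ for every $c$. Take
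$$y(\pi)=\frac{\Pr(\pi\in U)}{10\,\mathfrak s(m)},\qquad x_c(a)=\frac{\Pr(a\in D_U(c))}{10\,\mathfrak s(m)}.$$
The first inequality of the lemma is immediate. The second holds because each $a\in V(c)$ lies in $U(c)$ or in $D_U(c)$. ∎

## B Lower Bounds

By scaling, take $\sigma=1$. We use the classical bound that, for $T\ge K\ge2$, every algorithm has regret $\Omega(\sqrt{KT})$ on some $K$-armed Bernoulli bandit (Auer et al., 2002, proof of Theorem 5.1). Repeating a context with $K$ recommended actions embeds this instance, with either non-negative rewards or non-negative losses.

### B.1 Hidden Rewards: Proof of Theorem 3(ii)

The classical bound suffices if $T<16$, so assume $T\ge16$. Take a star of size $n=K^{\rm sto}$, or an eluder sequence of size $n=K^{\rm adv}$, with $m$ blocks and $nm^{1/\theta}\le T$. In a star, blocks sharing a context have disjoint action sets. We merge them so that the contexts are distinct. Set
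$$M=(T/n)^{1/\alpha}\ge1,\qquad g=\frac{mM^{1-\alpha}}{40}\le\frac1{40},\qquad h=\lfloor T/m\rfloor.$$
Then $nM/80\le gh\le nM/40$.

**The schedule.** In the stochastic case, each round shows a uniformly random block. In the adversarial case, the blocks are shown in order for $h$ rounds each, and leftover rounds pay zero.

Let $T_i$ count the rounds showing block $i$. In both cases $\mathbb E\min\{h,T_i\}\ge3h/4$. To check the stochastic case, let $\mu=T/m$. Since $\mu\ge n\ge m$, we have $\mu\ge\sqrt T\ge4$, and
$$\mathbb E\min\{h,T_i\}\ge\frac h\mu\,\mathbb E\min\{\mu,T_i\}\ge\frac h\mu\Big(\mu-\frac{\sqrt\mu}2\Big)\ge\frac{3h}4.$$

**The environments.** Call a pair $(i,a)$ *risky* if $a\in F_i$. In the null environment, risky pairs pay $0$ and all other actions pay $g$.

For a risky pair $z=(i,a)$, the environment $\nu^z$ lets $z$ pay $M$ with probability $2g/M$ and $0$ otherwise. In the adversarial case, $\nu^z$ also sets all rewards after block $i$ to zero. Condition (1) holds because $g^\alpha+2gM^{\alpha-1}/m\le1$.

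The witness of $z$ is optimal in every round of $\nu^z$. Until rewards are set to zero, each play of another risky pair costs at least $g$. So does each round of block $i$ in which $z$ is not played.

**The coupling.** Run the learner in the null environment until its $h$-th risky play, or until round $T$. Let $N_z$ count its plays of $z$, so that $\sum_zN_z\le h$.

Couple this run with a run in $\nu^z$, using the same contexts and internal randomness. In the adversarial case, compare them only through block $i$. Given the null run, the two differ with probability at most $2gN_z/M$.

If they agree, then either the compared segment contains $h$ risky plays, or it contains all $T_i$ rounds of block $i$. Either way its cost is at least $g(\min\{h,T_i\}-N_z)$. All costs are non-negative, so
$$\mathcal R_T(\nu^z)\ge g\,\mathbb E\big[\min\{h,T_i\}-N_z-2ghN_z/M\big].$$
Averaging over the $n\ge2$ risky pairs gives
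$$\max_z\mathcal R_T(\nu^z)\ge gh\Big(\frac34-\frac1n-\frac{2gh}{nM}\Big)\ge\frac{gh}5\ge\frac{n^\theta T^{1-\theta}}{400}.$$
Combining this with the classical bound proves the claim. ∎

### B.2 Non-Negative Losses: The Lower Bound in Theorem 5

Use one context with $K$ recommended actions, and let $p=K/(4T)$. In the null environment, every arm loses $p^{-1/\alpha}$ with probability $p$ and $0$ otherwise. In environment $a$, arm $a$ always loses $0$.

Let $N_a$ count the plays of arm $a$. Coupling until that arm first shows a loss gives $\mathbb E_aN_a\le(1+pT)\mathbb E_0N_a$. For some $a$ this is at most $T/K+T/4\le3T/4$. The regret is then at least $p^\theta T/4\ge K^\theta T^{1-\theta}/16$. With the classical bound, this gives $\Omega(\rho(K))$. ∎

### B.3 Proof of Proposition 6

Let $M=1+4R_0$ and $h=\lfloor TM^{1-\alpha}\rfloor$. During the first $h$ rounds, let the second arm pay $M$ with probability $1/(2M)$. Afterwards let both arms pay zero. This satisfies (1).

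In the original instance, the second arm is played $4R_0$ times in expectation. By coupling, the reward $M$ is seen with probability at most $2R_0/M\le1/2$. The second arm is therefore played at most $4R_0+h/2$ times in expectation during the first $h$ rounds. Each other play in those rounds costs $1/4$. ∎

## C Parameter-Free Guarantee: Proof of Theorem 5

Write $a_t^*=\pi^*(c_t)$, and abbreviate $\ell_{t,a_t}$ to $\ell$ within round $t$. Call the round *skipped* if $|\ell|>C_t(a_t)$.

The skipped part of the loss of $a_t^*$ enters the regret with coefficient $q_t(a_t^*)-1\le0$. By Assumption 1, its conditional mean is non-negative. Therefore
$$\mathcal R_T\le\mathbb E\sum_t\langle\hat\ell_t,w_t-e_{\pi^*}\rangle+\mathbb E\sum_t|\ell|\mathbf 1\{\text{skipped},\ a_t\ne a_t^*\}.\tag{6}$$

Let $\mathcal D$ be the Bregman divergence of $-H$. Telescoping the minimum values in step 1 and using $H(e_{\pi^*})=0$ gives the standard FTRL bound
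$$\sum_t\langle\hat\ell_t,w_t-e_{\pi^*}\rangle\le\sum_t(S_t-S_{t-1})H(w_t)+\sum_t\mathrm{Div}_t,$$
where $\mathrm{Div}_t=\max_w\{\langle\hat\ell_t,w_t-w\rangle-S_t\mathcal D(w,w_t)\}$.

### C.1 Shifting Terms

Applying Hölder's inequality to all weights but the largest gives $H(w)\le\kappa N^ru(w)^{1-r}\le e\kappa\,u(w)^{1-r}$.

If $S_t>S_{t-1}$, minimality and continuity give $u_t^{1-r}=s_t/S_t$. Also $S_T\le Ts_T$, since $u\ge1/T$. Hence
$$\sum_t(S_t-S_{t-1})H(w_t)\le e\kappa\int_0^{Ts_T}\min\{1,s_T/S\}\,dS=e\Gamma s_T.$$

### C.2 Divergence Terms

We show that $\mathrm{Div}_t\le z_t$. It vanishes when $\hat\ell_t=0$, so assume $\hat\ell_t\ne0$. Put $A=s_t/(6u_t)$ and $q=q_t(a_t)$.

Let $\xi=\hat\ell_t$ if $a_t$ is not dominant, and $\xi=\hat\ell_t-(\ell/q)\mathbf 1$ if it is. Replacing $\hat\ell_t$ by $\xi$ leaves $\mathrm{Div}_t$ unchanged. We have $\|\xi\|_\infty\le A$. Each policy in the support of $\xi$ has weight at most $1/2$, and hence at most $u_t$.

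Consider such a coordinate, with weight $w$. On $(0,2w]$, the second derivative of $-S_tH$ is at least
$$S_t(1-r)(2w)^{-1-r}\ge\frac{S_tu_t^{-r}}{6w}\ge\frac Aw.$$
Drop the simplex constraint and maximize coordinatewise. Since $|\xi(\pi)|\le A$, the maximizer lies in $[0,2w]$. The maximum is thus at most $w\,\xi(\pi)^2/(2A)$.

For a non-dominant action these terms sum to $\ell^2/(2C_t(a_t))$. For a dominant action they sum to
$$\frac{1-q}{2q}\cdot\frac{\ell^2}{C_t(a_t)}\le\frac{u_t\ell^2}{C_t(a_t)}.$$
Both are at most $z_t$.

In a skipped non-dominant round, $\mathrm{Div}_t=0$ and $z_t=|\ell|$. Since $\sum_tz_t=\Gamma s_{T+1}$, (6) becomes
$$\mathcal R_T\le4\Gamma\,\mathbb Es_{T+1}+\mathbb E\sum_t|\ell|\mathbf 1\{\text{skipped},\ a_t\text{ dominant},\ a_t\ne a_t^*\}.\tag{7}$$

### C.3 Stopping-Time Argument

Fix any $M>0$. Define $\bar z_t$ like $z_t$, but with the threshold $\bar C_t(a)=KMq_t(a)/u_t$. Once $s_t\ge6KM$, we have $z_t\le\bar z_t$.

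The non-dominant actions have total probability at most $2u_t$. Hence $b_t(a)\bar C_t(a)\le2KM$ for every action. In the last round with $s_t<6KM$, this gives $z_t\le b_t(a_t)|\ell|\le\bar z_t+2KM$. Therefore
$$\Gamma s_{T+1}\le8\Gamma KM+\sum_t\bar z_t.$$

For $\alpha\in(1,2]$, we have $\min\{\ell^2/C,|\ell|\}\le|\ell|^\alpha C^{1-\alpha}$. By Hölder's inequality,
$$\sum_ab_t(a)q_t(a)^{2-\alpha}\le u_t+K^{\alpha-1}(2u_t)^{2-\alpha}\le3K^{\alpha-1}u_t^{2-\alpha}.$$
Given the past and $c_t$, the mean of $\bar z_t$ is thus at most $3u_t\sigma_t(c_t)^\alpha M^{1-\alpha}$.

Split the last sum in (7) according to the size of the loss.

- Losses with $|\ell|>M$ contribute at most $(1-w_t(\pi^*))\sigma_t(c_t)^\alpha M^{1-\alpha}$ per round in conditional mean.
- Losses with $|\ell|\le M/T$ contribute at most $M$ in total.
- In each remaining round, $z_t=u_t|\ell|>s_t/12$. Hence $s_t<12M$ and $s_{t+1}\ge\max\{(1+\frac1{12\Gamma})s_t,\ M/(\Gamma T^2)\}$. There are $O(\Gamma\log(\Gamma T))$ such rounds, each contributing at most $M$.

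Since $u_t\le1-w_t(\pi^*)+1/T$, there is an absolute constant $C_0\ge1$ such that for all $M>0$,
$$\mathcal R_T\le C_0DM+C_0M^{1-\alpha}\sum_t\mathbb E\big[\sigma_t(c_t)^\alpha(1-w_t(\pi^*)+1/T)\big].\tag{8}$$

**Adversarial Cases.** By (1), the sum in (8) is at most $2\sigma^\alpha T$. Taking $M=\sigma(T/D)^{1/\alpha}$ gives the first bound. If $\alpha>2$, Jensen's inequality shows that (1) also holds with exponent $2$, which gives $\tilde O(\sigma\sqrt{KT})$. Appendix B.2 supplies the matching lower bound.

**Stochastic Cases.** The weights $w_t$ are independent of $c_t$, and the learner in effect follows a policy drawn from $w_t$. Hence $\mathcal R_T\ge\Delta\sum_t\mathbb E[1-w_t(\pi^*)]$, and the sum in (8) is at most $\sigma^\alpha(\mathcal R_T/\Delta+1)$.

Taking $M^{\alpha-1}=2C_0\sigma^\alpha/\Delta$ gives $\mathcal R_T\le2C_0DM+\Delta$. The last term is absorbed because $\Delta\le2\sigma\le2M$. ∎

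## D Two Actions: Proof of Corollary 4

Deleting actions from blocks preserves both stars and eluder sequences. So for $K=2$,
$$\min\{m,d(\infty)\}\le d(m)\le\min\{2m,d(\infty)\}.$$
Let $n=d(m_d)$. From $n(n/2)^{1/\theta}\le T$ we get $n\le2T^{\theta/(1+\theta)}$. If $n<d(\infty)$, then $m_d\le n$, and maximality of $m_d$ gives $T<(2n)^{1+1/\theta}$. Therefore
$$n=\Theta\big(\min\{d(\infty),T^{\theta/(1+\theta)}\}\big).$$
Since $1/(1+\theta)=\alpha/(2\alpha-1)$, Theorem 3 gives the first claim.

Now consider a class of finite VC dimension $\mathsf v$. The lower bounds in Appendix B do not use finiteness of $\Pi$, so they still apply.

For the upper bound, restart at times $t=2,4,8,\dots$. At each restart, choose one policy for each labeling of the $t$ contexts seen so far. Run `StarSwitch` on this subclass for the next $t$ rounds, or follow its only member if it is a singleton. By Sauer's lemma, the subclass has at most $(t+1)^{\mathsf v}$ members. Its star number is no larger than that of $\Pi$.

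A fixed policy agrees with its representative on the sample. By the VC bound for consistent hypotheses (Blumer et al., 1989), their expected disagreement probability is $O(\mathsf v\log(2t)/t)$. By Hölder's and Jensen's inequalities, their expected losses differ by $O(\sigma(\mathsf v\log(2t)/t)^\theta)$ per round.

Over $t$ rounds this is of order $\sigma t^{1/\alpha}$, up to logarithms, and so lies within both claimed rates. Summing over the restarts completes the proof. ∎
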